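\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Ee}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{The Approximation Threshold of Memory Allocation in Arbitrary Storage Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to store a coded file, with a budget of $T$ times its size, so that it can be recovered by as many as possible of a given list of receivers, each reading its own set of nodes. For every fixed rational $T>1$, we find the threshold for polynomial-time approximation. It equals $V(T)$, the supremum of the probability that a positively weighted sum of independent Bernoulli$(1/T)$ variables reaches its mean. Every smaller ratio is attainable, and every larger one is NP-hard, even when almost all receivers can be served. Hence, unless $\mathrm{P}=\mathrm{NP}$, greedy uncoded replication has the best possible ratio $1-(1-1/T)^T$ at every integer budget, and the best possible ratio $1/2$ when the budget is part of the input. Under the randomized Gap Exponential Time Hypothesis, beating $V(T)$ for a file of $F$ packets requires a running time whose exponent is linear in $F$, as in exhaustive search. The hardness concerns the exact budget: for fixed $T$, any constant fraction of extra storage removes it.
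\end{abstract}

\section{Introduction}
With an MDS (Maximum Distance Separable) code, a receiver recovers a file as soon as the nodes it reads hold one file's worth of coded data. The design of a storage network thus comes down to deciding how much each node should hold. Naor and Roth~\cite{NR} studied the case where every receiver must succeed. For large files this is a linear program, whatever the topology, and it can also be solved in a distributed way~\cite{JMBV}.

When the budget is too small to serve everyone, the objective is no longer concave. Leong, Dimakis and Ho~\cite{LDH} studied two models for this situation. In one, a receiver reads each node independently with probability $p$. In the other, it reads a uniformly random $r$-subset of the $n$ nodes. Sardari, Restrepo, Fekri and Soljanin~\cite{SRFS} viewed the second model as a combination network and reduced it, for $r\ll\sqrt n$, to a question on sums of i.i.d.\ variables. Alon et al.~\cite{AFHRRS} connected it to hypergraph matchings, and Chi, Sun and Wang~\cite{CSW} recently settled the i.i.d.\ question for a finely divisible file. For independent nodes of unequal reliability, Daskalakis et al.~\cite{DDDMS} gave an additive approximation scheme.

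These works rely on the symmetry or the independence of the accesses. In a real network, the sets of nodes that are read together are dictated by the topology. Sardari et al.\ took a step in this direction with random graphs, and they concluded by asking for allocation algorithms in general and more realistic settings. In this paper, we determine the best ratio that an efficient algorithm can guarantee on an arbitrary network.

The closest results concern coverage problems. Placing $T$ whole copies is the maximum coverage problem, whose threshold is $1-1/e$~\cite{Feige}, with tight running time bounds in~\cite{Man}. Barman, Fawzi and Ferm\'e~\cite{BFF} found the threshold for concave rewards. In these results the budget is unbounded, and for fixed $T$ the problems are solved by enumeration. Storage budgets, however, are small constants such as $3/2$ or $3$, and the difficulty comes from splitting the file into many pieces. This brings the problem closer to agnostic learning of halfspaces, where weights are signed, there is no budget, and the threshold is $1/2$ (see~\cite{FGRW} and its references).

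We show that the threshold at budget $T$ is the optimal recovery probability of the independent access model at $p=1/T$. That model therefore describes the worst case for efficient algorithms over all networks. For example, with budget $2$, two uncoded copies always achieve $3/4$ of the optimum. Yet it is NP-hard to serve $76\%$ of the receivers, even if some coded allocation serves $99\%$.

Section~\ref{sec:problem} defines the problem and states the results, and Section~\ref{sec:proof} proves the two theorems. In Section~\ref{sec:explicit} we evaluate the threshold, and we treat $r$-subsets, graphs and extra storage. Section~\ref{sec:conclusion} concludes.

\section{Allocation in an Arbitrary Network}
\label{sec:problem}

\subsection{Problem Statement}
A \emph{network} consists of $n$ storage nodes and an explicit list of \emph{receivers}, each a subset of the nodes. Repetitions are allowed, and $N$ denotes the size of the input. We take the file size as the unit of storage. An \emph{allocation} with budget $T$ is a vector $x\ge0$ with $\sum_v x_v\le T$. It \emph{serves} a receiver $S$ if
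\[
x(S):=\sum_{v\in S}x_v\ge1 .
\]
This condition is sufficient for recovery with an MDS code and necessary with any code. For $S$ drawn uniformly from the list, let
\[
\OPT(T)=\max_x\ \Pp\bigl(x(S)\ge1\bigr).
\]
An algorithm has \emph{ratio} $c$ if it always returns an allocation with budget $T$ that serves a fraction at least $c\cdot\OPT(T)$. If the file consists of $F$ packets, each $x_v$ must be a multiple of $1/F$. Exhaustive search then finds the best allocation in time $N^{O(FT)}$.

The following notation is used below.
\begin{itemize}
\item[-] $[m]=\{1,\dots,m\}$ and $p=1/T$.
\item[-] $B_1,B_2,\dots$ are independent Bernoulli$(p)$ variables.
\item[-] A \emph{Bernoulli sum} is a finite sum $Y=\sum_j w_j(B_j-p)$ with weights $w_j\ge0$. It is \emph{nonzero} if some $w_j>0$.
\item[-] $\rho(T)=1-(1-1/T)^{\lfloor T\rfloor}$.
\item[-] Constants hidden in $O(\cdot)$ depend only on $T$.
\end{itemize}
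The central quantity is
\begin{equation}
\label{eq:V}
V(T)=\sup_Y\ \Pp(Y\ge0),
\end{equation}
where $Y$ ranges over nonzero Bernoulli sums. If the weights are scaled to add up to $T$, the event $Y\ge0$ becomes $\sum_jw_jB_j\ge1$. So $V(T)$ is the optimum of the independent access model with budget $T$, access probability $1/T$ and unlimited nodes.

\subsection{Main Result}
Let $\Gap(T,\varepsilon)$ be the problem of distinguishing the following cases, given a network and an integer $F$ in unary.
\begin{itemize}
\item[-] \emph{Yes}: some allocation with budget $(1-1/F)T$, in which every node stores $0$ or $1/F$, serves a fraction at least $1-\varepsilon$ of the receivers.
\item[-] \emph{No}: $\OPT(T)\le V(T)+\varepsilon$.
\end{itemize}
The allocation in the first case is symmetric in the sense of~\cite{SRFS}, while the second case bounds all real allocations.

\begin{theorem}
\label{thm:main}
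Fix a rational $T>1$ and a sufficiently small $\varepsilon>0$.
\begin{itemize}
\item[(a)] There is a deterministic polynomial-time algorithm with ratio $V(T)-\varepsilon$.
\item[(b)] $\Gap(T,\varepsilon)$ is NP-hard.
\end{itemize}
In particular, no polynomial-time algorithm has a constant ratio above $V(T)$ unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

The second theorem says that beating $V(T)$ is about as expensive as finding the exact optimum. It assumes the randomized Gap Exponential Time Hypothesis (Gap-ETH): for some $\gamma>0$, no randomized algorithm of time $2^{o(\nu)}$ distinguishes satisfiable 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses from those in which every assignment violates a fraction $\gamma$ of the clauses.

\begin{theorem}
\label{thm:time}
Fix a rational $T>1$ and a sufficiently small $\varepsilon>0$. Under Gap-ETH, $\Gap(T,\varepsilon)$ cannot be solved in time $f(F)\,N^{o(F)}$ for any function $f$.
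\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}. \emph{Greedy replication} places $\lfloor T\rfloor$ whole copies one at a time, each on a node that serves the most new receivers. Section~\ref{sec:explicit} gives the following consequence.

\begin{corollary}
\label{cor:greedy}
Greedy replication has ratio $\rho(T)\ge1/2$ for all $T\ge1$. Unless $\mathrm{P}=\mathrm{NP}$:
\begin{itemize}
\item[(a)] if $T\ge2$ is an integer, or $T\in(1,3/2)$ is rational, no polynomial-time algorithm has a constant ratio above $\rho(T)$;
\item[(b)] if $T$ is part of the input, no polynomial-time algorithm has a constant ratio above $1/2$.
\end{itemize}
\end{corollary}

\section{Discussion and Proof of the Main Result}
\label{sec:proof}
We first give the algorithm. We then build networks in which a hidden allocation delivers slightly more than its mean to nearly every receiver, at the expense of a few receivers. When there is no hidden allocation, the chance that any allocation reaches its mean will be at most about $V(T)$.

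\subsection{The Algorithm}
\begin{lemma}
\label{lem:alg}
For every rational $T>1$ and $\varepsilon>0$, there are rational $w_1,\dots,w_K\ge0$ with sum $T$ such that, in every network, some placement of pieces of these sizes serves a fraction at least $(V(T)-\varepsilon)\OPT(T)$.
\end{lemma}
\begin{proof}
Choose $w$ with sum $T$ and $\Pp(\sum_jw_jB_j\ge1)\ge V(T)-\varepsilon$. The nonnegative vectors with sum $T$ that give weight at least $1$ to every index set to which $w$ does form a rational polytope. Replacing $w$ by a vertex, we may take it rational.

Let $x$ be optimal, with $\sum_vx_v=T$. Place the pieces independently, each on node $v$ with probability $x_v/T$. If $x(S)\ge1$, each piece lands in $S$ with probability at least $p$, so $S$ is served with probability at least $V(T)-\varepsilon$. Now average over $S$.
\end{proof}
Trying all $n^K$ placements proves Theorem~\ref{thm:main}(a).

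\subsection{Tools}
We reduce from \emph{label cover}. An instance has a set $U$ of $k$ variables, a label set $A$, a color set $\Gamma$, and a list of tests. A test consists of $h$ distinct variables $u_1,\dots,u_h$ and maps $\pi_1,\dots,\pi_h:A\to\Gamma$. All variables occur in equally many tests. A labeling $\alpha:U\to A$ gives a test the $h$ colors $\pi_i(\alpha(u_i))$.

The instance is \emph{satisfiable} if, under some labeling, the $h$ colors of each test are all equal. It is \emph{$\delta$-unsatisfiable} if, under every labeling, at most a fraction $\delta$ of the tests have two equal colors. For all fixed $h\ge2$ and $\delta>0$, distinguishing these cases is NP-hard (\cite{Feige}; see \cite[Sec.~3]{BFF} for this form). Under Gap-ETH, it cannot be done in time $f(k)N_0^{o(k)}$ on instances of size $N_0$~\cite{Man}. There the tests are the right vertices of a biregular instance of right degree $h$.

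We also need five probabilistic facts. Throughout, $G$ is a standard normal variable independent of everything else.

\emph{(P1)} For every Bernoulli sum $Y$ and $\sigma>0$, we have $\Pp(Y+\sigma G\ge0)\le V(T)$. Indeed, $Y+\sigma G$ has no atoms, and by the central limit theorem it is a weak limit of nonzero Bernoulli sums.

\emph{(P2)} Let $Q(X;\lambda)=\sup_t\Pp(t\le X\le t+\lambda)$. For independent $X_j$ and $0<\lambda_j\le\lambda$, the Kolmogorov--Rogozin inequality~\cite[Ch.~2]{Petrov} bounds $Q(\sum_jX_j;\lambda)$ by an absolute constant times $\lambda\,[\sum_j\lambda_j^2(1-Q(X_j;\lambda_j))]^{-1/2}$. Taking $\lambda_j=\min(w_j,\lambda)/2$ for the positive weights of a nonzero Bernoulli sum $Y$ gives
\begin{equation}
\label{eq:KR}
Q(Y;\lambda)\le C\lambda\Bigl(\sum_j\min(w_j,\lambda)^2\Bigr)^{-1/2},
\end{equation}
where $C\ge1$ depends only on $p$.

\emph{(P3)} In a uniform subset of $[m]$ of size $qm$, the membership indicators of $j$ given elements are within total variation distance $4j/m$ of independent Bernoulli$(q)$ variables~\cite{DF}.

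\emph{(P4)} Let $a_1,\dots,a_m\in[-s,s]$ have sum $0$, and suppose that $\sigma_q^2=q(1-q)\sum_ia_i^2>0$. The distribution function of the sum of the $a_i$ over a uniform subset of size $qm$ differs from that of $\sigma_qG$ by at most an absolute constant times $s/\sigma_q$~\cite{Hog}.

\emph{(P5)} For all $D$ and $\varepsilon>0$ there is $t$ with the following property~\cite[Thm.~1.5]{GOWZ}. If $\omega_1,\dots,\omega_J$ are $t$-wise independent and uniform on $[D]$, then for all real functions $f_j$ and all $\theta$, the probability $\Pp(\sum_jf_j(\omega_j)\ge\theta)$ is within $\varepsilon$ of its value under full independence. For fixed $D$ and $t$, such variables have an explicit uniform sample space of size polynomial in $J$. It is the product, over the prime factors of $D$ with multiplicity, of the usual construction from polynomials of degree less than $t$.

\subsection{The Network}
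Let $0<\varepsilon\le\min(p,1-p)/2$ and $d=\lceil5/\varepsilon^2\rceil$. Choose $h$ so that $ph$ is an integer and $d+1\le\varepsilon ph$. Set
\[
\tau=\frac{\varepsilon^2}{2C\sqrt h},\qquad
\beta=\frac{\varepsilon\tau^2}{h^2},\qquad
\delta=\varepsilon\beta^2 .
\]
Take a label cover instance with these $h$ and $\delta$. Passing to a constant number of disjoint copies preserves both cases. We may thus assume that $pk$ is an integer and that $k$ is large in terms of all the constants above. Put $m=k-h$.

Define a random set $I\subseteq[h]$ as follows. With probability $(d+1)/(ph+d+1)\le\varepsilon$ it is empty. Otherwise it is a uniform subset of size $ph+d+1\le h$. Then
\begin{equation}
\label{eq:marg}
\Pp(i\in I)=p\quad\text{for every }i\in[h].
\end{equation}
This gadget is a variant of the partition systems of~\cite{Feige,BFF}. Restoring the marginals by a rare exceptional event is an idea also used in~\cite{FGRW}.

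The storage nodes are the triples $(u,a,j)\in U\times A\times[M]$, with $M$ given below. A random receiver $S$ is drawn in three steps.
\begin{enumerate}
\item Choose a uniform test $(u_i,\pi_i)_{i\in[h]}$. Let $U'$ be the set of the $m$ variables outside it.
\item Draw independent copies $I_c$ of $I$ for $c\in\Gamma$. Put $(u_i,a,j)$ in $S$ if and only if $i\in I_{\pi_i(a)}$.
\item Independently draw a \emph{background} $R\subseteq U'\times[M]$. For $u\in U'$, put $(u,a,j)$ in $S$ if and only if $(u,j)\in R$.
\end{enumerate}
The background makes each receiver read a constant fraction of the nodes, which keeps the budget constant. We use two versions.
\begin{itemize}
\item[-] \emph{Independent background} (for Theorem~\ref{thm:main}): $M=\lceil k/\varepsilon\rceil$, and $R$ contains each pair independently with probability $p$.
\item[-] \emph{Combination background} (for Theorem~\ref{thm:time}): $M=1$, and $R$ is a uniform subset of $U'$ of size $pm-d$.
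\end{itemize}
In both versions, $F=M(pk+1)$.

\begin{lemma}
\label{lem:yes}
If the instance is satisfiable, some allocation with budget $(1-1/F)T$ and entries in $\{0,1/F\}$ serves $S$ with probability at least $1-2\varepsilon$.
\end{lemma}
\begin{proof}
Let $\alpha$ be a satisfying labeling, and store one packet on each node $(u,\alpha(u),j)$. The storage used is
\[
\frac{kM}{F}=T\Bigl(1-\frac1{pk+1}\Bigr)\le T\Bigl(1-\frac1F\Bigr).
\]
If $c$ is the common color of the test, the receiver reads $M|I_c|+|R|$ packets. With probability at least $1-\varepsilon$ we have $|I_c|=ph+d+1$. The inequality $|R|\ge M(pm-d)$ always holds for the combination background. For the independent one, by Chebyshev's inequality, it fails with probability at most $kM/(dM)^2\le\varepsilon$. When both events hold, the receiver reads at least $M(pk+1)=F$ packets.
\end{proof}

\subsection{The Unsatisfiable Case}
Suppose now that the instance is $\delta$-unsatisfiable, and fix any $x\ge0$ with $\sum_vx_v=T$. Let $z_{u,j}=\sum_ax_{(u,a,j)}$ and $z_u=\sum_jz_{u,j}$. These weights may be of very different magnitudes, so we measure errors on a scale adapted to $x$. Let $H$ consist of the $\lfloor\varepsilon k/h\rfloor$ variables with the largest $z_u$, and let
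\[
s=\max_{u\notin H}z_u .
\]
Every $u\in H$ has $z_u\ge s$, and some $u\in H$ has $z_u>0$.

For a given test, let $y_{i,c}$ be the total weight of the nodes $(u_i,a,j)$ with $\pi_i(a)=c$. Since $pT=1$, we have $x(S)-1=X+Z$, where
\begin{align*}
X&=\sum_{c\in\Gamma}\sum_{i\in[h]}y_{i,c}\bigl(\mathbb I(i\in I_c)-p\bigr),\\
Z&=\sum_{u\in U'}\sum_{j\in[M]}z_{u,j}\bigl(\mathbb I((u,j)\in R)-p\bigr).
\end{align*}
Call the test \emph{clean} if it contains no variable of $H$ and, for each color $c$, at most one $i$ has $y_{i,c}>\beta s$.

\begin{lemma}
\label{lem:test}
At least a fraction $1-2\varepsilon$ of the tests are clean. For each clean test there is a Bernoulli sum $Y$, determined by the sets $I_c$, with $\Pp(|X-Y|>\tau s)\le\varepsilon$.
\end{lemma}
\begin{proof}
By regularity, the fraction of tests meeting $H$ is at most $h|H|/k\le\varepsilon$. If $s=0$, all other tests are clean and have $X=0$. So let $s>0$.

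Label the variables independently, giving $u$ the label $a$ with probability $\sum_jx_{(u,a,j)}/z_u$, and arbitrarily if $z_u=0$. Consider a test that avoids $H$ but is not clean. Its variables have $z_u\le s$, so it receives two equal colors with probability at least $\beta^2$. The fraction of such tests is therefore at most $\delta/\beta^2=\varepsilon$.

For a clean test, let $Y$ collect the terms of $X$ with $y_{i,c}>\beta s$. These terms have distinct colors, so $Y$ is a Bernoulli sum by~\eqref{eq:marg}. The difference $X-Y$ is a sum over colors of independent centered terms. The term of color $c$ is bounded in absolute value by
\[
b_c=\sum_iy_{i,c}\,\mathbb I(y_{i,c}\le\beta s)\le h\beta s,
\]
and $\sum_cb_c\le\sum_iz_{u_i}\le hs$. Hence $\Ee(X-Y)^2\le h^2\beta s^2=\varepsilon\tau^2s^2$, and Chebyshev's inequality applies.
\end{proof}

The next two lemmas show that the background absorbs the error $\tau s$. In both, we fix a test that avoids $H$ and a Bernoulli sum $Y$ independent of $R$.

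\begin{lemma}
\label{lem:ind}
For the independent background,
\[
\Pp(Y+Z\ge-\tau s)\le V(T)+\varepsilon .
\]
\end{lemma}
\begin{proof}
Since $H\subseteq U'$, the variable $Y+Z$ is a nonzero Bernoulli sum, and $\Pp(Y+Z\ge0)\le V(T)$. This settles the case $s=0$. Let $s>0$. For each $u\in H$,
\[
\sum_j\min(z_{u,j},\tau s)^2\ge s^2/M .
\]
Indeed, if some $z_{u,j}\ge\tau s$, this holds because $M\ge\tau^{-2}$ for large $k$. Otherwise it follows from $z_u\ge s$ and the Cauchy--Schwarz inequality. As $M/|H|\le4h/\varepsilon^2$, inequality~\eqref{eq:KR} gives
\[
\Pp(-\tau s\le Y+Z<0)\le C\tau\sqrt{M/|H|}\le\varepsilon .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:comb}
For the combination background,
\[
\Pp(Y+Z\ge-\tau s)\le V(T)+O(\varepsilon).
\]
\end{lemma}
\begin{proof}
Let $L=U'\setminus H$, let $\bar z\in[0,s]$ be the average of $z_u$ over $L$, and write $\xi_u=\mathbb I(u\in R)$. Since $\sum_{u\in U'}(\xi_u-p)=-d$, we have $Z=Z_H+Z_L-d\bar z$, where
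\[
Z_H=\sum_{u\in H}(z_u-\bar z)(\xi_u-p),\quad
Z_L=\sum_{u\in L}(z_u-\bar z)\xi_u .
\]
The weights in $Z_H$ are nonnegative. Let $Z_H'$ be the Bernoulli sum with these weights, independent of $Y$. Apply (P3) with $q=p-d/m$, and then change $q$ to $p$ in each coordinate. This shows that the total variation distance between $Z_H$ and $Z_H'$ is at most $(d+4)|H|/m=O(\varepsilon)$.

If $s=0$, then $Z=Z_H$ and $Z_H'$ is nonzero, so we are done. Let $s>0$, and put
\[
\sigma^2=p(1-p)\sum_{u\in L}(z_u-\bar z)^2 .
\]
Given $R\cap H$, the set $R\cap L$ is a uniform subset of $L$ of some size $q|L|$, where $|q-p|\le(|H|+d)/|L|\le\varepsilon$. Under this conditioning, $Z_L$ has mean $0$ and variance $O(\sigma^2)$.

\emph{Case 1: $\sigma\ge s/\varepsilon$.} In (P4) we have $\sigma_q=(1+O(\varepsilon))\sigma$. So the conditional distribution function of $Z_L$ is within $O(\varepsilon)$ of that of $\sigma G$. A shift by $\tau s\le\varepsilon\sigma$ changes the latter by at most $\varepsilon$. Dropping the term $-d\bar z\le0$, we get
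\[
\Pp(Y+Z\ge-\tau s)\le\Pp(Y+Z_H'+\sigma G\ge0)+O(\varepsilon),
\]
and (P1) applies.

\emph{Case 2: $\sigma<s/\varepsilon$.} By Chebyshev's inequality, $\Pp(|Z_L|>s/\varepsilon^2)=O(\varepsilon^2)$. Up to $O(\varepsilon)$, it remains to bound
\begin{equation}
\label{eq:case2}
\Pp\bigl(Y+Z_H'\ge d\bar z-2s/\varepsilon^2\bigr).
\end{equation}
If $\bar z\ge s/2$, the threshold is positive by the choice of $d$, so \eqref{eq:case2} is at most $V(T)$. If $\bar z<s/2$, all $|H|$ weights of $Z_H'$ exceed $s/2$. Then \eqref{eq:KR} with $\lambda=2s/\varepsilon^2$ bounds~\eqref{eq:case2} by
\[
V(T)+\frac{4C}{\varepsilon^2\sqrt{|H|}},
\]
which is at most $V(T)+\varepsilon$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(b) and~\ref{thm:time}]
By Lemmas~\ref{lem:test}--\ref{lem:comb}, in the unsatisfiable case every allocation with budget $T$ serves $S$ with probability at most $V(T)+O(\varepsilon)$. Lemma~\ref{lem:yes} covers the satisfiable case. It remains to replace the distribution of $S$ by a short list.

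Fix the test, and for the combination background also fix $R$. Each remaining random choice, a set $I_c$ or a background bit, is a function of its own uniform element $\omega_j$ of $[D]$. Here $D$ depends only on $p$, $h$ and $d$. The membership of each node in $S$ depends on at most one $\omega_j$, so $x(S)$ is a constant plus $\sum_jf_j(\omega_j)$. By (P5), drawing the $\omega_j$ from a $t$-wise independent space changes the success probability of every $x$ by at most $\varepsilon$. We list one receiver for each test, each point of this space and, for the combination background, each $R$.

With the independent background, the list and $F$ have polynomial size. After rescaling $\varepsilon$, this proves Theorem~\ref{thm:main}(b). With the combination background, $F=pk+1$, and the network is built in time $2^k$ times a fixed polynomial in $N_0$. An algorithm of time $f(F)N^{o(F)}$ would then solve label cover in time $f'(k)N_0^{o(k)}$ for some $f'$. This proves Theorem~\ref{thm:time}.
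\end{proof}

\section{Optimality of Replication}
\label{sec:explicit}
The quantity $V(T)$ has been studied as a problem on simultaneous bets~\cite{Csoka,FMP}. We collect the values that we need. Parts (a) and (b) below are direct consequences of known results.

\begin{lemma}
\label{lem:values}
Let $T>1$.
\begin{itemize}
\item[(a)] $\rho(T)\le V(T)\le1-(1-1/T)^T$.
\item[(b)] $V(T)=1/T$ for $T<3/2$, and $V(3/2)=20/27$.
\item[(c)] $V(T)\to1/2$ as $T\uparrow2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The lower bound comes from $\lfloor T\rfloor$ equal weights. For the upper bound we use Ling's deletion argument~\cite{Ling}, in the form of Liu~\cite[Lemma~2.3]{Liu}. With the threshold placed at the mean, it states that for every nonzero Bernoulli sum $Y$ there are $t_j\ge0$ with $\sum_jt_j=1$ and
\[
\Pp(Y<0)\ge\prod_j\max(1-p,\,1-t_j).
\]
Now $\max(1-p,1-t)\ge(1-p)^{t/p}$, by convexity for $t\le p$ and trivially for $t\ge p$. So $\Pp(Y<0)\ge(1-p)^{T}$.

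(b) For $0<q<1/3$, a positively weighted sum of independent Bernoulli$(q)$ variables strictly exceeds its mean with probability at least $q$; this is Liu's computer-assisted theorem~\cite[Thm.~1.1]{Liu}. Applied to the variables $1-B_j$, it gives $V(T)\le p=\rho(T)$. The value at $3/2$ is due to Fokkink, Meester and Pelekis~\cite{FMP}.

(c) Let $p=1/2+\gamma$ with $\gamma>0$. By (a), $V(T)\ge1/2$. Let $Y$ be a nonzero Bernoulli sum, and couple each $B_j$ with a fair bit $B_j'\le B_j$. The variable $Y'=\sum_jw_j(B_j'-1/2)$ is symmetric. Fix an integer $K$, let $H$ index the $K$ largest weights (adding zero weights if needed), and put $\sigma^2=\sum_{j\notin H}w_j^2$ and $\lambda=\sigma/\sqrt K$.

Except with probability $K\gamma$, we have $B_j=B_j'$ for all $j\in H$, and then
\[
Y<Y'+\sum_{j\notin H}w_j(B_j-B_j'-\gamma).
\]
The last sum is centered with variance at most $\gamma\sigma^2$, so it exceeds $\lambda$ with probability at most $K\gamma$. Thus
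\[
\Pp(Y\ge0)\le\Pp(Y'>-\lambda)+2K\gamma .
\]
If $\sigma=0$, the first term is at most $1/2$. Otherwise $\sum_j\min(w_j,\lambda)^2\ge\sigma^2$, because either all weights in $H$ are at least $\lambda$ or all other weights are at most $\lambda$. By~\eqref{eq:KR} for fair bits, the first term is then at most $1/2+C/\sqrt K$, with $C$ absolute. Let $\gamma\to0$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:greedy}]
We follow the classical greedy analysis~\cite{NWF}. Let $x$ be optimal. At any step, let $W$ be the list of receivers served by $x$ but not yet by the greedy copies. Since $\sum_{S\in W}x(S)\ge|W|$ and $\sum_vx_v\le T$, some node belongs to at least $|W|/T$ of them. Each copy therefore closes a fraction at least $1/T$ of the remaining gap to $\OPT(T)$, which gives the ratio $\rho(T)$. With $j=\lfloor T\rfloor$, we have $1-\rho(T)\le(j/(j+1))^j\le1/2$.

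In case (a), $V(T)=\rho(T)$ by Lemma~\ref{lem:values}, and Theorem~\ref{thm:main} applies. For (b), apply Theorem~\ref{thm:main} with a rational $T$ just below $2$.
\end{proof}

Lemma~\ref{lem:values}(a) also shows that $V(T)<1$. Hence, at each rational $T>1$, the minimum fraction of \emph{unserved} receivers is NP-hard to approximate within any constant factor, although a linear program decides whether it is zero.

\subsection{Subsets of Equal Size and Graphs}
The hardness persists for networks of the two shapes considered in~\cite{SRFS}.

\begin{lemma}
\label{lem:shape}
Theorems~\ref{thm:main} and~\ref{thm:time} hold under either of the following restrictions.
\begin{itemize}
\item[(a)] The receivers are distinct $r$-subsets of the $n$ nodes, with $r\le n^c$ for any fixed $c>0$.
\item[(b)] The nodes are the vertices of a graph, and each vertex is a receiver that reads itself and its neighbors.
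\end{itemize}
\end{lemma}
\begin{proof}
Start from a network with $n_0$ nodes. Repeat all receivers equally often until there are at least $(n_0+T)/\varepsilon$ of them. For (a), give each receiver new private nodes until it has $r=n_0+1$ nodes, and add unused nodes until $r\le n^c$. For (b), give each receiver $S$ one private node, joined by edges to the nodes of $S$. The original nodes then also become receivers, but they form a fraction at most $\varepsilon$. In the Yes case, the old allocation loses at most $\varepsilon$.

For the No case, take an allocation with weight $t$ on private nodes and with restriction $x$ to the original nodes. If $t=0$, it serves the same original receivers as $x$. If $t>0$, at most $T$ receivers have private weight at least $t/T$. Any other original receiver that is served satisfies
\[
x(S)>1-t/T\ge p\sum_vx_v ,
\]
so it is also served by $x$ rescaled to total weight $T$. Thus $\OPT(T)$ grows by at most $2\varepsilon$.
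\end{proof}

\subsection{Extra Storage}
Suppose that an algorithm with budget $T$ is compared with the optimum for the smaller budget $(1-\eta)T$. For constant $\eta$, a standard sampling argument~\cite{Alt} gives an approximation scheme.

\begin{lemma}
\label{lem:slack}
Fix $T>1$, and let $0<\eta,\varepsilon\le1/2$. An allocation with budget $T$ that serves a fraction at least $(1-\varepsilon)\OPT((1-\eta)T)$ can be found in time $N^{O(\eta^{-2}\log(1/\varepsilon))}$.
\end{lemma}
\begin{proof}
Let $F=\lceil12\eta^{-2}\ln(1/\varepsilon)\rceil$, and let $x$ be optimal with total weight $(1-\eta)T$. Place $\lfloor FT\rfloor$ packets independently, with probabilities proportional to $x$. A receiver served by $x$ reads a binomial number of packets whose mean is at least $(F-1)/(1-\eta)\ge(1+\eta/2)F$. By Chernoff's bound, it reads fewer than $F$ with probability at most $e^{-\eta^2F/12}\le\varepsilon$. Exhaustive search finds a placement at least as good as the average one.
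\end{proof}

The growth of the exponent is unavoidable under Gap-ETH. By Theorem~\ref{thm:time} with $\eta=1/F$, for rational $T>1$ no algorithm of time $f(1/\eta)N^{o(1/\eta)}$ achieves a constant ratio above $V(T)$ in this comparison.

\section{Examples and Conclusion}
\label{sec:conclusion}
Table~\ref{tab:values} lists some values of the threshold, with pieces that attain it when placed as in Lemma~\ref{lem:alg}.

\begin{table}[h]
\caption{Best polynomial-time ratio, assuming $\mathrm{P}\ne\mathrm{NP}$}
\label{tab:values}
\centering
\begin{tabular}{c|c|l}
Budget $T$ & $V(T)$ & Pieces\\ \hline
$1<T<3/2$ & $1/T$ & one copy\\
$3/2$ & $20/27$ & three coded halves\\
$T\uparrow2$ & $\to1/2$ & one copy, in the limit\\
$2$ & $3/4$ & two copies\\
$3$ & $19/27$ & three copies\\
$T\to\infty$ & $\to1-1/e$ & $\lfloor T\rfloor$ copies, in the limit
\end{tabular}
\end{table}

At integer budgets, coding can raise the recovery probability from about $1-(1-1/T)^T$ to nearly $1$, but no efficient algorithm can guarantee a constant part of this gain unless $\mathrm{P}=\mathrm{NP}$. At some fractional budgets, coding does improve the guarantee. For $T=3/2$, three coded halves have ratio $20/27$. A single copy achieves only $2/3$ of the optimum on the combination network with $n=3$ and $r=2$.

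Three questions remain. First, we do not have a closed form for $V(T)$ at every budget. Cs\'oka's conjecture~\cite{Csoka} would imply that equal weights suffice in~\eqref{eq:V}, and hence that equal pieces suffice in Lemma~\ref{lem:alg}. Second, with a fraction $\eta$ of extra storage, our bounds on the exponent of the running time are of orders $1/\eta$ and $1/\eta^2$. Third, our hard receivers read a growing number of nodes, so the threshold for bounded $r$ is not determined here.

\end{document}
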